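# Consistency of semi-parametric exponential family PCA : A short proof via partitioning the sample space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Semi-parametric PCA models data as a mixture whose natural parameters lie on an unknown affine subspace. Sajama and Orlitsky stated that its maximum likelihood estimator is strongly consistent, and argued this from the theorem of Kiefer and Wolfowitz. We give a short, self-contained proof that partitions the sample space instead of covering a compactified parameter space. The latent distribution is confined to a fixed ball, and each coordinate is Bernoulli, Poisson, or Gaussian with variance known or bounded below. The fitted density is consistent in Hellinger distance with no restriction on the loading matrix. The fitted parameter is consistent in Redner's sense when the loading matrix is a rotation, as the definition of the model requires, or more generally stays bounded. An example shows that the statement about the parameter is false without such a bound.

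**Keywords**

Strong consistency, Maximum likelihood, Constrained mixture model, Exponential family, Hellinger distance, Non-identifiability.

## 1 Introduction

Latent variable methods for dimensionality reduction are usually fitted by maximum likelihood (ML). When the latent distribution is left unspecified, the parameter is infinite-dimensional and need not be identifiable, so even consistency requires an argument. Semi-parametric PCA (SP-PCA), introduced by Sajama and Orlitsky [SO04], is a model of this kind. Their main theorem asserts that, if the latent distribution has bounded support, the ML estimator is strongly consistent for Gaussian, binary and Poisson data.

The standard proofs of such results are of three kinds.

- Compactify the parameter space, and cover it by neighborhoods on which the log likelihood ratio can be controlled [Wal49, KW56, Red81]. This is the route of [SO04].
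- For a convex model, use the same covering but compare each density with its average with the true density [Pfa88, CC07].
- Bound the Hellinger distance by an empirical process, and control that process by entropy conditions [vdG93].

In this paper we start from the inequality behind the third approach and finish it in one display. All SP-PCA densities have a common bound and a common modulus of continuity. A single finite partition of the sample space therefore approximates all of them at once, and the data enter only through finitely many sample means. The proof needs no compactification, no local suprema of likelihood ratios, no integrability of logarithms and no entropy estimate. Its only probabilistic tool is the strong law for real random variables.

One point about the statement needs care. The model is defined in [SO04, Section 2.1] with a rotation as its loading matrix $V$, whereas Appendix B of that paper lets $V$ be any matrix. We prove the theorem as stated for the model as defined. For arbitrary $V$ we prove that the fitted density is consistent, and that the fitted parameter is consistent whenever its loading matrices stay bounded. We show that this last condition cannot be dropped.

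Section 2 sets up the model, and Section 3 states the theorem and explains the idea. Section 4 compares the argument with earlier ones, Section 5 gives the counterexample, and Section 6 concludes. The complete proof is in Appendices A and B.

## 2 The model

### 2.1 The mixture density

**Conditional distribution:** Each of the $d$ coordinates is Gaussian, Bernoulli or Poisson, and different coordinates may have different types. The density $p_j(x|\theta)$ of the $j$th coordinate is accordingly

$$
\frac{1}{\sqrt{2\pi}\,\sigma}e^{-(x-\theta)^2/2\sigma^2},\qquad \frac{e^{x\theta}}{1+e^\theta},\qquad\text{or}\qquad \frac{e^{x\theta-e^\theta}}{x!}.
$$

The sample space $\mathcal X\subseteq\mathbb R^d$ is the corresponding product of copies of $\mathbb R$, $\{0,1\}$ and $\{0,1,2,\dots\}$. It carries the product $\mu$ of Lebesgue and counting measures.

The scale $\sigma$ ranges over a closed set $\Sigma\subseteq[\sigma_*,\infty)$ with $\sigma_*>0$. This covers both a known variance and an unknown variance bounded below. If no coordinate is Gaussian, we take $\Sigma=\{1\}$.

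**Latent distribution:** The natural parameter is $\boldsymbol\theta=\mathbf aV+\mathbf b$, where $V$ is an $\ell\times d$ matrix, $\mathbf b\in\mathbb R^d$, and $\mathbf a$ has distribution $G$. We let $\Gamma$ be the set of all distributions on a fixed ball $\{\mathbf a\in\mathbb R^\ell:\|\mathbf a\|\le B\}$. With the topology of weak convergence, $\Gamma$ is compact and metrizable. For $\gamma=(V,\mathbf b,G,\sigma)$ the density of an observation is

$$
f_\gamma(\mathbf x)=\int\prod_{j=1}^d p_j\big(x_j\,\big|\,(\mathbf aV+\mathbf b)_j\big)\,dG(\mathbf a). \tag{1}
$$

It is positive everywhere on $\mathcal X$.

### 2.2 The parameter space

The parameter space is $\Lambda=\mathcal V\times\mathbb R^d\times\Gamma\times\Sigma$, where $\mathcal V$ is a closed set of $\ell\times d$ matrices. It has the product topology, which is the topology induced by the metric of [SO04, Appendix B]. The two cases of interest are the compact set of rotations, $\mathcal V=\{V:VV^{\mathsf T}=I_\ell\}$, and the set of all matrices. In neither case is $\mathbf b$ assumed to be bounded.

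## 3 Consistency of the Maximum Likelihood estimator

### 3.1 The result

Let $\mathbf X_1,\mathbf X_2,\dots$ be iid with density $f_0=f_{\gamma_0}$, where $\gamma_0\in\Lambda$. Define the likelihood ratio and the Hellinger affinity by

$$
R_n(\gamma)=\prod_{i=1}^n\frac{f_\gamma(\mathbf X_i)}{f_0(\mathbf X_i)},\qquad
\rho(\gamma)=\int\sqrt{f_\gamma f_0}\,d\mu=1-\tfrac12\big\|\sqrt{f_\gamma}-\sqrt{f_0}\big\|_{L^2(\mu)}^2 .
$$

We consider all sequences of estimates $\hat\gamma_n\in\Lambda$ that satisfy

$$
\liminf_{n\to\infty}R_n(\hat\gamma_n)^{1/n}\ge1. \tag{2}
$$

Every ML sequence does, since $R_n(\hat\gamma_n)\ge R_n(\gamma_0)=1$. So does every sequence whose likelihood is within a factor $e^{o(n)}$ of the supremum.

Let $C_0=\{\gamma\in\Lambda:f_\gamma=f_0\ \ \mu\text{-a.e.}\}$. Following Redner [Red81], we collapse $C_0$ to a point and use the quotient topology. The open neighborhoods of this point are the images of the open sets containing $C_0$, which gives the following form of his definition.

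**Definition.** *A sequence $\hat\gamma_n$ converges to $\gamma_0$ in the sense of Redner if every open set $U$ with $C_0\subseteq U\subseteq\Lambda$ contains $\hat\gamma_n$ for all large $n$. An estimator is strongly consistent in this sense if that happens almost surely.*

**Theorem.** *For the model of Section 2 and any $\gamma_0\in\Lambda$, the following statements hold on a single event of probability one.*

*(a) Every sequence satisfying (2) has $\big\|\sqrt{f_{\hat\gamma_n}}-\sqrt{f_0}\big\|_{L^2(\mu)}\to0$.*

*(b) Every sequence satisfying (2) whose matrices $\hat V_n$ are bounded converges to $\gamma_0$ in the sense of Redner.*

*(c) If $\mathcal V$ is compact, the likelihood attains its maximum for all large $n$.*

*In particular, when $V$ ranges over the rotations, the ML estimator almost surely exists for all large $n$ and is strongly consistent in the sense of Redner.*

Part (a) is proved in Appendix A, and parts (b) and (c) in Appendix B. The event does not depend on the sequence, so no measurable choice of maximizer is needed.

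### 3.2 The binary case

The idea is easiest to see when all coordinates are binary, so that $\mathcal X$ is finite. Let $q_n(\mathbf x)$ be the fraction of the sample equal to $\mathbf x$. A geometric mean is at most the arithmetic mean, and $f_\gamma\le1$. Hence

$$
R_n(\gamma)^{1/2n}\le\sum_{\mathbf x}\sqrt{f_\gamma(\mathbf x)}\,\frac{q_n(\mathbf x)}{\sqrt{f_0(\mathbf x)}}\le\rho(\gamma)+\sum_{\mathbf x}\frac{|q_n(\mathbf x)-f_0(\mathbf x)|}{\sqrt{f_0(\mathbf x)}} .
$$

The last sum does not involve $\gamma$ and tends to zero almost surely. So (2) forces $\rho(\hat\gamma_n)\to1$, which is (a). The general proof is the same, with finitely many small cells and one tail cell in place of the points $\mathbf x$.

## 4 Relation to past work

Sajama and Orlitsky [SO04] check assumptions of Kiefer and Wolfowitz [KW56] and state the conclusion in the form due to Redner [Red81]. The work is then done by the method of Wald [Wal49]. One extends the densities continuously to a compactification, shows that their local suprema are measurable with integrable log ratios, shrinks the neighborhoods and extracts a finite subcover. None of these steps occurs here. Compactness is used only in Appendix B, in a deterministic argument made after the density is known to converge. Section 5 shows that the required extension does not exist when $V$ is unrestricted.

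Pfanzagl [Pfa88] removes the integrability condition for convex models. The shortest versions of these arguments known to us are those of Chafaï and Concordet [CC07] and Chen [Che17], and both retain the compact parameter space and the finite subcover. Moreover, the SP-PCA model is not convex in general, since an average of latent distributions on two subspaces need not lie on one subspace of the same dimension.

The closest earlier work is that of van de Geer [vdG93]. She reduces Hellinger consistency to a uniform law of large numbers for the functions $\sqrt{f/f_0}$, and obtains such laws from entropy conditions. The first step of (3) below is a form of her basic inequality, and $\int\sqrt{f_0}\,d\mu<\infty$ is the corresponding envelope condition for a bounded class of densities. Patilea [Pat01] applies related inequalities to convex models, including mixtures of discrete distributions.

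The partition into cells is the classical way to see that weak convergence is uniform over a bounded equicontinuous family; see Ranga Rao [Rao62]. We claim neither this device nor van de Geer's as new. Our observation is that, once the factor $1/\sqrt{f_0}$ is moved from the function to the empirical measure, the whole SP-PCA model is such a family. The two devices then combine into a direct proof that uses no theorem from either paper.

Datta and Chakrabarty [DC23] study consistency in a quotient space for probabilistic PCA, where the latent distribution is a fixed Gaussian. Their approach follows Wald and Redner.

## 5 An example with unbounded loadings

Let $\mathcal V$ be the set of all matrices. Take $d=\ell=1$ with Bernoulli data, and write parameters as $(V,b,G)$. Let $\gamma_0=(0,1,\delta_0)$, where $\delta_c$ is the point mass at $c$. The true success probability $e/(1+e)$ is irrational.

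Almost surely the sample mean $\bar X_n$ lies in $(0,1)$ for all large $n$. Every density in the model is Bernoulli, so for these $n$

$$
\hat\gamma_n=\Big(n,\ \log\frac{\bar X_n}{1-\bar X_n},\ \delta_0\Big)
$$

is an exact maximizer of the likelihood. None of these points is in $C_0$, because $\bar X_n$ is rational. They form a closed subset of $\Lambda$, because their first coordinates tend to infinity. The complement of this subset is an open set that contains $C_0$ and none of the $\hat\gamma_n$. Hence this ML estimator is not consistent in the sense of Redner, although its densities converge.

The cause is present in every dimension and for all three families. For $t\ge1$, replacing $V$ by $tV$ and $\mathbf a$ by $\mathbf a/t$ leaves the density unchanged and keeps the latent variable in the ball. The likelihood therefore cannot prevent $V$ from escaping to infinity.

The same scaling defeats the continuous extension required by Assumption 2 of [SO04, Appendix B]. For $|c|\le B$, the parameters $(n,0,\delta_{c/n})$ converge to the same point $(\infty,0,\delta_0)$ of the compactification, but their density $p_1(x|c)$ depends on $c$. Requiring $V$ to be a rotation removes both difficulties.

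## 6 Conclusions

Consistency of the fitted SP-PCA density follows from two facts: the densities of the model are uniformly bounded and equicontinuous, and the true density has an integrable square root. The subspace constraint plays no part in this. It matters only in passing from densities to parameters, where a bound on the loading matrix is sufficient and cannot be omitted. The theorem concerns estimates that satisfy (2). It does not show that the local maxima found by the EM algorithm do so.

## A Consistency of the fitted density

**Lemma 1.** *There is a constant $K$ such that, for all $\gamma\in\Lambda$ and $\mathbf x,\mathbf y\in\mathcal X$,*

$$
\sqrt{f_\gamma(\mathbf x)}\le K,\qquad\Big|\sqrt{f_\gamma(\mathbf x)}-\sqrt{f_\gamma(\mathbf y)}\Big|\le K\|\mathbf x-\mathbf y\|^{1/2}.
$$

*Also, $W=\int\sqrt{f_0}\,d\mu$ is finite.*

*Proof.* Each $p_j(\cdot|\theta)$ is bounded and Lipschitz, with constants independent of $\theta$ and $\sigma$. Indeed, a Gaussian density is at most $1/\sigma_*$ and has slope at most $1/\sigma_*^2$ in absolute value, while the other two take values in $[0,1]$ at points at least $1$ apart. Both properties pass to the product and the average in (1). Now use $|\sqrt s-\sqrt t|\le\sqrt{|s-t|}$.

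For the last claim, put $w(\mathbf x)=\prod_j(1+x_j^2)$, so that $2\sqrt{f_0}\le wf_0+1/w$. The function $1/w$ is $\mu$-integrable. So is $wf_0$, because

$$
\int wf_0\,d\mu=\int\prod_j\big(1+E[X_j^2\mid\theta_j]\big)\,dG_0(\mathbf a)
$$

and $\boldsymbol\theta=\mathbf aV_0+\mathbf b_0$ is bounded on the ball. ∎

**Proof of part (a).** For Borel sets $A\subseteq\mathcal X$, define

$$
\nu(A)=\int_A\sqrt{f_0}\,d\mu,\qquad \nu_n(A)=\frac1n\sum_{i=1}^n\frac{\mathbf 1_A(\mathbf X_i)}{\sqrt{f_0(\mathbf X_i)}} .
$$

The summands are iid and nonnegative, with mean $\nu(A)\le W<\infty$. By the strong law, $\nu_n(A)\to\nu(A)$ almost surely for each fixed $A$.

Fix $\varepsilon>0$. Since $\nu$ is finite, there is a bounded Borel set whose complement $A_0$ has $\nu(A_0)\le\varepsilon$. Cut this bounded set into finitely many nonempty Borel cells $A_1,\dots,A_m$ of diameter at most $\varepsilon^2$.

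Given $\gamma$, let $s_0=K$, and let $s_k=\sup_{A_k}\sqrt{f_\gamma}$ for $k\ge1$. By Lemma 1, $\sqrt{f_\gamma}\le s_k\le K$ on every $A_k$, and $s_k\le\sqrt{f_\gamma}+K\varepsilon$ on $A_k$ when $k\ge1$. Apply the inequality of the arithmetic and geometric means to the numbers $\sqrt{f_\gamma(\mathbf X_i)/f_0(\mathbf X_i)}$. Since $\int\sqrt{f_\gamma}\,d\nu=\rho(\gamma)$, we get

$$
\begin{aligned}
R_n(\gamma)^{1/2n}&\le\int\sqrt{f_\gamma}\,d\nu_n\le\sum_{k=0}^m s_k\,\nu_n(A_k)\\
&\le\sum_{k=0}^m s_k\,\nu(A_k)+K\sum_{k=0}^m|\nu_n(A_k)-\nu(A_k)|\\
&\le\rho(\gamma)+K(W+1)\varepsilon+K\sum_{k=0}^m|\nu_n(A_k)-\nu(A_k)|.
\end{aligned}\tag{3}
$$

The last sum does not depend on $\gamma$ and tends to zero almost surely. Take the event of probability one on which this happens for each of $\varepsilon=1,\frac12,\frac13,\dots$. On that event, (2) and (3) give $\liminf_n\rho(\hat\gamma_n)\ge1$, which is (a). ∎

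## B Consistency of the fitted parameter

For $j=1,\dots,d$, call the sets $\{\mathbf x\in\mathcal X:x_j\le0\}$ and $\{\mathbf x\in\mathcal X:x_j>0\}$ *halves* of $\mathcal X$. Each of the $2d$ halves has positive $\mu$-measure, and hence positive probability.

**Lemma 2.** *Every sequence $\gamma_n\in\Lambda$ with $V_n$ bounded has a subsequence along which either*

*(i) $\gamma_n\to\gamma$ for some $\gamma\in\Lambda$, and $f_{\gamma_n}\to f_\gamma$ pointwise; or*

*(ii) $f_{\gamma_n}\to0$ pointwise on some half of $\mathcal X$.*

*Proof.* Suppose that $(\mathbf b_n,\sigma_n)$ is bounded. Since $\Gamma$ is compact and $\mathcal V,\Sigma$ are closed, a subsequence converges to some $\gamma\in\Lambda$. For fixed $\mathbf x$, the integrand in (1) converges uniformly on the ball to a continuous function, and $G_n\to G$ weakly. This gives (i).

Otherwise, along a subsequence, either $\sigma_n\to\infty$, or $b_{nj}\to+\infty$ for some $j$, or $b_{nj}\to-\infty$ for some $j$. In the first case $f_{\gamma_n}\to0$ everywhere. In the other two, $\theta_j$ tends to the same limit as $b_{nj}$ uniformly on the ball, because $\mathbf aV_n$ is uniformly bounded. For all three families,

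$$
p_j(x|\theta)\to0\quad\text{if }x\le0\text{ and }\theta\to+\infty,\quad\text{or if }x>0\text{ and }\theta\to-\infty.
$$

For the Gaussian family this is uniform in $\sigma$, since $p_j(x|\theta)\le1/|x-\theta|$. The other factors in (1) are bounded, so (ii) holds. ∎

**Proof of part (b).** Work on the event of part (a). Suppose that $U\supseteq C_0$ is open and that $\hat\gamma_n\notin U$ along a subsequence. By (a), we may pass to a further subsequence along which $f_{\hat\gamma_n}\to f_0$ almost everywhere, and then apply Lemma 2. Alternative (ii) is impossible, because $f_0>0$. So a subsequence converges to some $\gamma$ with $f_\gamma=f_0$ almost everywhere. Then $\gamma\in C_0\subseteq U$, so this subsequence eventually lies in $U$, a contradiction. ∎

**Proof of part (c).** Almost surely, the sample meets every half of $\mathcal X$ for all large $n$. Fix such an $n$, and apply Lemma 2 to a sequence along which the likelihood tends to its supremum, which is positive. Under (ii) one factor of the likelihood would tend to zero while the others stay bounded. So (i) holds, and the limit is a maximizer. ∎
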